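# Fewer Test Points for Orthogonal Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A *test set* for a geometric model is a finite set of points such that every object of a given class that agrees with the model on these points is close to it in volume. We improve the test sets of Romanik and Salzberg for orthogonal shapes, which we take to be closed and bounded. For $n$ disjoint rectangles in $E^d$ we reduce $(4d+2)n$ points to $(2d+2)n$, which is optimal for every model once the error bound is small enough. For orthogonal shapes with $n$ vertices we reduce $3n$ points to $2n$ in 2-D, and $8n$ points to $11n/2$ in 3-D, where we also show that the earlier algorithm can fail. We prove a worst-case lower bound of $3n/2-O(n^{2/3})$ in 3-D. In each dimension $d\ge4$, and for all large $n$, some shape with $n$ vertices has no finite test set. Linear test sets exist in every fixed dimension if both the model and the object have only simple vertices.

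**Keywords:** Testing, probing, teaching, orthogonal polyhedra

## 1 Introduction

An inspection machine that compares a part with its design does not need to reconstruct the part. It already knows what it expects to find, and it only has to touch enough points to rule out every substantially different part. Each measurement takes time, so the basic question is how few points are enough.

This question belongs to geometric probing [Ski88, Rom95]. It is also a geometric form of the teaching problem of Goldman and Kearns [GK91]. Arkin et al. [ABM+97] test non-degenerate $n$-sided polygons with $5n$ points. More recently, Black et al. [BMSS26] studied the related problem of learning rectangles by adaptive queries when each rectangle has its own label.

The work closest to ours is that of Romanik and Salzberg [RS95] on shapes with axis-parallel boundaries. They use $6n$ points for $n$ disjoint rectangles in the plane, which is optimal. They show that their planar construction fails in 3-D, and use $(4d+2)n$ points in $E^d$ instead. For general orthogonal shapes with $n$ vertices they give bounds of $3n$ in 2-D and $8n$ in 3-D, and they ask for a lower bound in 3-D. We know of no later improvement of these results.

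In this paper we first show that $(2d+2)n$ is the exact answer for disjoint rectangles in every dimension. For general shapes we obtain $2n$ points in 2-D and $11n/2$ points in 3-D, and we give a lower bound of $3n/2-O(n^{2/3})$ in 3-D. The 3-D upper bound also repairs the earlier theorem: we exhibit a shape for which the $8n$ points of [RS95] do not form a test set. Finally, we show that general shapes cannot be tested in four or more dimensions when $n$ is large. If the model and the object are both restricted to have simple vertices, linearly many points suffice in each fixed dimension, with $25n/8$ in 3-D.

From [RS95] we take the plan of forcing so many vertices that the unknown object has none to spare. We combine it with the representation of orthogonal shapes by weighted vertices, due to Esperança and Samet [ES94]. A parity version of this representation appears in [BMP99], and the same weights are used by Richter [Ric22].

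## 2 Testability

A *rectangle* in $E^d$ is a product of $d$ closed bounded intervals of positive length. A *shape* is a finite union of rectangles, so boundary points count as inside. We write $o(p)=1$ if $p\in o$, and $o(p)=0$ otherwise. Distances are in the maximum norm, and inequalities between points are coordinatewise. The *thickening* of $o$ is $o^\delta=o+[-\delta,\delta]^d$. Since $o$ is closed, $o^\delta$ agrees with $o$ on any given finite set when $\delta$ is small enough.

We use the testing model of [RS95].

**Definition.** A shape $h$ is *consistent* with a target $o$ on a set $T$ if the two agree at every point of $T$. Its *error* is the volume of $h\triangle o$. A finite set $T$ is a *test set* for $o$, with respect to a class and an error bound $\epsilon>0$, if every consistent member of the class has error at most $\epsilon$. The class is *$k$-testable* if every member has a test set of at most $k$ points for every $\epsilon>0$.

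Near any point $p$, a shape is a union of closed orthants with apex $p$. Its *pattern* at $p$ is the function $\pi_p:\{-,+\}^d\to\{0,1\}$ that records which orthants are occupied. The point is a *vertex* if its pattern depends on all $d$ coordinates, that is, if boundary faces perpendicular to all $d$ axes meet there.

Let $O_n^d$ be the class of shapes in $E^d$ with $n$ vertices. As in [RS95], a planar vertex with two diagonally opposite occupied quadrants counts twice. For $d\ge3$ every vertex counts once.

A *grid* for a shape is a finite set of hyperplanes perpendicular to the axes such that the shape is a union of closed cells. Every vertex is a grid point.

## 3 Disjoint Rectangles

The $d$-dimensional algorithm of [RS95] puts two positive points in each rectangle and surrounds each of them with $2d$ negative points. It is enough to surround one of them. Our lower bound is the planar argument of [RS95] carried to $E^d$.

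**Theorem 1.** The class $R_n^d$ of unions of $n$ pairwise disjoint rectangles in $E^d$ is $(2d+2)n$-testable. The test sets remain valid against all unions of at most $n$ rectangles, disjoint or not. Every target in $R_n^d$ requires $(2d+2)n$ points when $\epsilon$ is sufficiently small.

**Proof.** Let the target consist of $r_1,\dots,r_n$. Form $r_i^+$ and $r_i^-$ by moving all faces of $r_i$ outward and inward, respectively, by $\alpha$. Take $\alpha$ so small that the $r_i^-$ are rectangles, the $r_i^+$ are disjoint, and the sets $r_i^+\setminus r_i^-$ have total volume at most $\epsilon$.

The positive test points are the minimum corner $a_i$ and the maximum corner $b_i$ of each $r_i^-$. The negative test points are the $2d$ points at which the axis-parallel lines through $a_i$ meet the boundary of $r_i^+$.

A rectangle that contains $a_i$ and no negative point lies inside $r_i^+$. A consistent union of at most $n$ rectangles therefore has one rectangle $s_i$ with $a_i\in s_i\subseteq r_i^+$ for each $i$, and no others. Only $s_i$ can contain $b_i$. Hence $r_i^-\subseteq s_i\subseteq r_i^+$, and the error is at most $\epsilon$.

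For the lower bound, choose $\beta$ so that all sides exceed $2\beta$ and the thickenings $r_i^\beta$ are disjoint. Let $\epsilon$ be less than $\beta$ times the smallest area of a face. Moving any one face outward by $\beta$ adds a slab. Moving inward either face perpendicular to the first axis removes a slab. These $(2d+2)n$ slabs are pairwise disjoint, and each move gives a member of $R_n^d$ with error greater than $\epsilon$. So each slab contains a test point. Theorem 1 □

## 4 Weighted Vertices

From now on $d\ge2$. For $\sigma\in\{-,+\}^d$, let $\operatorname{sgn}\sigma$ be the product of its signs. Index the corners $c_\sigma$ of a rectangle $Q$ in the natural way, with the maximum corner indexed by $(+,\dots,+)$. Define

$$w_o(p)=\sum_\sigma(\operatorname{sgn}\sigma)\,\pi_p(\sigma),\qquad \Delta_Qo=\sum_\sigma(\operatorname{sgn}\sigma)\,o(c_\sigma).$$

We call $w_o(p)$ the *weight* of $p$. Only vertices can have nonzero weight, and we call a vertex *positive* or *negative* according to its weight. Put $W(o)=\sum_p|w_o(p)|$. In the plane an ordinary vertex has weight $\pm1$ and a double vertex has weight $\pm2$, so $W(o)$ is the number of vertices. In 3-D a vertex may have weight zero.

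**Lemma 1.** Let $o$ be a shape and $Q$ a rectangle.

(a) For every $p$, we have $\pi_p(+,\dots,+)=\sum_{v\le p}w_o(v)$.

(b) The weights on any axis-parallel line sum to zero. In particular, the positive weights sum to $W(o)/2$ and the negative weights to $-W(o)/2$.

(c) If some grid for $o$ avoids the corners of $Q$, then $\Delta_Qo=\sum_{v\in Q}w_o(v)$.

(d) If $\Delta_Qo\ne0$, then $Q$ contains a vertex of $o$, possibly on its boundary.

**Proof.** The weight of a grid point is the mixed difference of the values on the cells around it, and unbounded cells have value zero. So the sums in (a) and (b) telescope. Part (c) follows from (a) by inclusion and exclusion.

If $Q$ contains no vertex, each of its points has a neighborhood in which $o$ is independent of some coordinate. By compactness, we can subdivide $Q$ by axis-parallel hyperplanes so that each piece lies in such a neighborhood. Then $\Delta$ vanishes on each piece. It is additive under subdivision, which proves (d). Lemma 1 □

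For $s=\pm1$, say that a corner $c_\sigma$ *favors* $s$ if either it is in $o$ and $\operatorname{sgn}\sigma=s$, or it is outside $o$ and $\operatorname{sgn}\sigma=-s$. We use the same term for the orthants of a pattern. Counting gives

$$\#\{\text{corners of }Q\text{ that favor }s\}=2^{d-1}+s\,\Delta_Qo. \tag{1}$$

Thus $2^{d-1}+1$ test points at corners that favor the same sign force every consistent shape to have a vertex in $Q$. We call such a set a *certificate* in $Q$.

Next we discard the thin parts of the unknown object. Given a target $o$ and $\epsilon>0$, fix a grid $G$ for $o$, and let $H$ be the union of its bounded closed cells. Choose $\alpha>0$ less than a quarter of the smallest spacing of $G$. Make it so small that the part of $H^\alpha$ within $\alpha$ of the hyperplanes of $G$ has volume at most $\epsilon$. The *core* of a cell consists of its points at distance more than $\alpha$ from all these hyperplanes. We use this $G$ and $\alpha$ in all remaining upper bounds.

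**Lemma 2.** Suppose every point of nonzero weight of a shape $h$ is within $\alpha$ of a grid point of $G$. Then $h$ is constant on each core. Let the *rounding* $\tilde h$ be the union of the closed cells whose cores lie in $h$. For each grid point $g$, the weight $w_{\tilde h}(g)$ is the sum of the weights of $h$ within $\alpha$ of $g$. If $\tilde h=o$, then $h$ has error at most $\epsilon$.

**Proof.** The sum in Lemma 1(a) is constant on a core, so $h$ is constant there away from its own grid. The core is open and $h$ is the closure of its interior, so $h$ is constant on the whole core. Outside $H^\alpha$ the same sum is constant along an axis-parallel ray to infinity, so $h\subseteq H^\alpha$. This gives the error bound. For the weights, apply Lemma 1(c) to a cube around $g$ of radius slightly greater than $\alpha$. Lemma 2 □

When $W(h)\le W(o)$, we only need to force the negative vertices. For each negative vertex $v$ of $o$, take all corners of $Q_v=v+[-\alpha,\alpha]^d$ that favor $-1$. There are $2^{d-1}+|w_o(v)|$ of them. Let $N(o)$ be the set of all these points.

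At each positive vertex of $o$, call the cell in direction $(+,+,\dots,+)$ *critical* if it is occupied. Call the cell in direction $(-,+,\dots,+)$ *critical* if it is empty.

**Lemma 3.** Suppose $W(h)\le W(o)$, the shape $h$ is consistent with $o$ on $N(o)$, and some grid for $h$ avoids $N(o)$. Then Lemma 2 applies to $h$. The shapes $\tilde h$ and $o$ have the same negative vertices, with the same patterns. If $\tilde h\ne o$, they differ on a critical cell.

**Proof.** Every face of $Q_v$ contains a point of $N(o)$, so the grid for $h$ avoids all corners of $Q_v$. By (1) and Lemma 1(c), the weights of $h$ in the interior of $Q_v$ sum to at most $w_o(v)$. The cubes are disjoint, and by Lemma 1(b) these bounds use up all the negative weight available to $h$. So equality holds in each cube, and every negative vertex of $h$ is interior to one of them. By (1), $h$ and $o$ then agree at all corners of each $Q_v$.

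Every axis-parallel line through a positive vertex of $h$ contains a negative vertex. Since $d\ge2$, each coordinate of a positive vertex is a coordinate of some negative vertex. Hence all points of nonzero weight are at distance strictly less than $\alpha$ from grid points, and Lemma 2 applies. By Lemma 1(a), $h$ has the same value at a corner of $Q_v$ as on the core of the cell containing that corner. So $\tilde h$ and $o$ have the same pattern at $v$. All other weights of $\tilde h$ are nonnegative.

Suppose that $D=\tilde h-o$ is not identically zero. Among the rows of cells parallel to the first axis, take the lexicographically first on which $D$ is not identically zero. Along this row $D$ begins and ends at zero, so it decreases from some cell to the next. Let $g$ be the minimum corner of the latter cell. All other cells around $g$ lie in earlier rows, so $w_{\tilde h}(g)<w_o(g)$. This is possible only at a positive vertex of $o$.

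As $D$ takes values in $\{-1,0,1\}$, either $D=1$ on the first of the two cells or $D=-1$ on the second. In either case that cell is critical. Lemma 3 □

The assumption about the grid for $h$ can often be arranged by thickening. Call a shape *simple* if every vertex has weight $\pm1$ and a pattern that is monotone, increasing or decreasing, in each coordinate.

**Lemma 4.** If $h$ is planar or simple, then $W(h^\delta)=W(h)$ for all sufficiently small $\delta>0$.

**Proof.** Replacing each hyperplane of a grid for $h$ by its two translates at distance $\delta$ gives a grid for $h^\delta$. So it suffices to thicken the union of orthants at each old grid point. If this union is independent of a coordinate, so is its thickening. If it is monotone in each coordinate, its thickening is a translate of it. The only other case is a planar double vertex, which becomes two concave vertices. Lemma 4 □

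For small $\delta$, the shape $h^\delta$ is still consistent on a given finite set, and its grid avoids that set. Its error tends to that of $h$ as $\delta\to0$. Thus, when we bound the error of a planar or simple shape by means of Lemma 3, we may assume the grid condition.

## 5 General Orthogonal Shapes

We begin in the plane.

**Theorem 2.** The class $O_n^2$ is $2n$-testable.

**Proof.** At a vertex of weight 1, one of the four cells has a different value from the other three. Call it the *inner cell*. It borders both edges at the vertex. If the vertex has two critical cells, they have different values, so one of them is the inner cell.

Take the points $N(o)$, of which there are at most $3n/2$. At each vertex of weight 1, add a point in the core of its non-inner critical cell, if it has one. At each vertex of weight 2, add a point in the core of each critical cell. This adds at most $n/2$ points.

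Let $h\in O_n^2$ be consistent. After thickening, Lemma 3 applies.

**Claim 2a.** The shapes $\tilde h$ and $o$ agree on the inner cell of every vertex of $o$ of weight 1.

**Proof.** Consider a grid line, and the difference between the values of a shape on its two sides (upper minus lower, or right minus left). This difference lies in $\{-1,0,1\}$ and jumps by the weight at each vertex. It equals $\pm1$ along an edge, so every edge of $o$ joins a negative vertex to a positive one.

Call an edge of $o$ *broken* if its interior contains a vertex of $\tilde h$. Such a vertex is positive, by Lemma 3. The two shapes have the same pattern at the negative end of each edge. They therefore agree on both sides of an unbroken edge along its whole length.

Charge each positive vertex $u$ of $o$ with the weight of $\tilde h$ at $u$ and in the interiors of its edges. All these weights are nonnegative, and none is charged twice.

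If $w_o(u)=1$, either an edge at $u$ is broken, or the shapes agree on the three cells at $u$ that favor $+1$. Either way the charge is at least 1. If $w_o(u)=2$, either two of its four edges are broken, or three are unbroken and the shapes agree on all four cells. Either way the charge is at least 2.

The total positive weight of $\tilde h$ is $n/2$, so every charge is exactly $w_o(u)$. A vertex of weight 1 thus has an unbroken edge, and its inner cell borders this edge. Claim 2a □

The shapes now agree on all critical cells. Lemma 3 gives $\tilde h=o$, and Lemma 2 bounds the error. Theorem 2 □

When $4$ divides $n$, Theorem 1 applied to $n/4$ rectangles shows that $3n/2$ points can be necessary for $O_n^2$.

Three dimensions present a new difficulty. The algorithm in Theorem 4 of [RS95] tests the eight corners of a small cube around each vertex. Its proof infers that a consistent object has a vertex in the cube because faces of three orientations enter it. However, those faces need not meet. Consider two bars lying across a third:

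$$o=\big([0,5]\times[1,2]\times[-1,0]\big)\ \cup\ \big(([1,2]\cup[3,4])\times[0,3]\times[0,1]\big).$$

This shape has 32 vertices: the 24 corners of the bars and the 8 corners of the two squares of contact. Take any finite set of points that avoids the boundary of $o$. Raising the bottoms of the upper bars slightly changes no answer and leaves only 24 vertices. Adding a large distant cube then gives a consistent member of $O_{32}^3$ with arbitrarily large error.

So the $8n$ points of [RS95] are not a test set for this shape, and any correct algorithm for $O_{32}^3$ must use boundary points. Ours uses them at vertices of weight zero.

**Theorem 3.** The class $O_n^3$ is $\lfloor 11n/2\rfloor$-testable. The test sets are valid against all shapes with at most $n$ vertices.

**Proof.** In 3-D a certificate has five points. Call a direction $\sigma\in\{-1,1\}^3$ *good* for a vertex $v$ of the target $o$ if, for $0<a\le\alpha$, some rectangle inside $v+[-a,a]^3$ has a certificate that includes $v+a\sigma$. This condition does not depend on $a$.

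**Claim 3a.** Every vertex has at least four good directions.

**Proof.** If $w_o(v)\ne0$, then by (1) at least five corners of the full cube favor its sign. Each of these gives a good direction.

If $w_o(v)=0$, equally many octants of each sign are occupied. View the octants as corners of a cube. If one of each sign is occupied, the two must be opposite, since an adjacent pair does not form a vertex. Three of each sign is the complementary case. If two of each sign are occupied, the two of positive sign form a diagonal of a face. Of the six choices for the other two, one completes that face and one gives two opposite edges, and neither forms a vertex. The other four give a path that uses all three directions.

Up to symmetry there are therefore three patterns:

(i) only $(+,+,+)$ and $(-,-,-)$ are occupied;

(ii) only $(+,+,+)$ and $(-,-,-)$ are empty;

(iii) the shape is locally $\{x\ge0,\,y\ge0\}\cup\{x\le0,\,z\ge0\}$.

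Translate and scale so that $v=0$ and $a=1$. The following are certificates in $[0,1]\times[-1,1]^2$.

| Pattern | Points inside $o$ | Points outside $o$ | Sign favored |
|---|---|---|---|
| (i) | $(0,1,1)$, $(0,-1,-1)$ | $(0,1,-1)$, $(0,-1,1)$, $(1,-1,-1)$ | $-1$ |
| (ii) | $(0,1,1)$, $(0,-1,-1)$, $(1,1,-1)$, $(1,-1,1)$ | $(1,1,1)$ | $-1$ |
| (iii) | $(0,1,-1)$, $(0,-1,1)$, $(1,1,1)$ | $(0,-1,-1)$, $(1,-1,1)$ | $+1$ |

Patterns (i) and (ii) are invariant under permutations of the coordinates and under $p\mapsto-p$. This gives six and eight good directions, respectively. Pattern (iii) is invariant under $(x,y,z)\mapsto(-x,z,y)$, which gives four. Claim 3a □

By averaging, some direction is good for at least half of the vertices. Reflect the axes so that this direction is $(1,1,1)$, and call those vertices good. Number all the vertices $v_1,\dots,v_n$ in lexicographic order, and choose

$$0<a_1<a_2<\dots<a_n<\alpha.$$

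Let $C_i$ be the cell of $G$ with minimum corner $v_i$.

For each $i$, take a certificate in a rectangle $Q_i\subseteq v_i+[-a_i,a_i]^3$. If $v_i$ is good, choose it to include $p_i=v_i+(a_i,a_i,a_i)$, which is then the maximum corner of $Q_i$. Otherwise add one test point in the core of $C_i$. We have used at most $5n+\lfloor n/2\rfloor$ points.

Let $h$ be a consistent shape with at most $n$ vertices. The $Q_i$ are disjoint and $\Delta_{Q_i}h\ne0$. So $h$ has exactly one vertex $u_i$ in each $Q_i$ and no other vertices, and Lemma 2 applies.

We next show that $p_i$ does the work of a point in the core. The case needing care is that $h$ contains $p_i$ only as a boundary point. The increasing radii let us handle it.

**Claim 3b.** The shapes $\tilde h$ and $o$ agree on every $C_i$.

**Proof.** This is immediate if $v_i$ is not good. Let $v_i$ be good, and write $p=p_i=(x_0,y_0,z_0)$.

If $v_j\le v_i$ and $j\ne i$, then $a_j<a_i$, so $u_j$ is strictly smaller than $p$ in every coordinate. If $v_j\not\le v_i$, then $u_j\not\le p$, by the choice of $\alpha$. Also $u_i\le p$. This has two consequences.

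First, the vertices of $h$ that are $\le p$ are exactly those that are $\le$ any given point of the core of $C_i$. By Lemma 1(a), the value of $\tilde h$ on $C_i$ is the value of $h$ on the octant $(+,+,+)$ at $p$. Second, the only vertex of $h$ that can be $\le p$ and share a coordinate with $p$ is $u_i$.

If $p\notin o$, then $p\notin h$, all octants of $h$ at $p$ are empty, and we are done. Suppose instead that $p\in o$, so that $p\in h$, but that the octant $(+,+,+)$ is empty. Start at an occupied octant and change its minus signs to plus signs one at a time. Some step leads from an occupied octant to an empty one. By symmetry, say that this step changes the $x$ coordinate.

Let $L$ and $R$ be the cross-sections of $h$ just to the left and just to the right of the plane $x=x_0$. The cross-section in the plane itself is $L\cup R$. Put

$$F^+=\overline{L\setminus R},\qquad F^-=\overline{R\setminus L},\qquad K=\{(y,z):y\le y_0,\ z\le z_0\}.$$

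The sets $F^+$ and $F^-$ are planar shapes with disjoint interiors, and $(y_0,z_0)\in F^+$.

Suppose one of them, $F$, meets $K$, and let $q$ be the lexicographically first point of $F\cap K$. Near $q$, the shape $F$ is exactly the quadrant $(+,+)$, because every other closed quadrant contains earlier points of $K$. The pattern of $h$ at $(x_0,q)$ therefore depends on all three coordinates. By the second consequence above, $(x_0,q)=u_i$.

Applied to $F^+$, this shows that $u_i$ lies in the plane $x=x_0$. If $F^-$ also met $K$, the two shapes would share a quadrant at $u_i$, which is impossible. Hence $L\cup R$ and $L$ agree on $K$.

We can therefore move the right face of $Q_i$ slightly to the left without changing the value of $h$ at any corner. The smaller rectangle $Q'$ has $\Delta_{Q'}h\ne0$, so it contains a vertex of $h$. It does not contain $u_i$. This contradicts the uniqueness of the vertex in $Q_i$. Claim 3b □

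Suppose now that $\tilde h\ne o$. Take the lexicographically first cell on which they differ, and let $g$ be its minimum corner. They agree on the other seven cells around $g$, so $w_{\tilde h}(g)\ne w_o(g)$. Both weights vanish away from $v_1,\dots,v_n$. Thus the cell is some $C_i$, contrary to Claim 3b. So $\tilde h=o$, and Lemma 2 bounds the error. Theorem 3 □

We turn to the lower bound asked for in [RS95]. We will need to adjust the number of vertices of a shape. For $d\ge3$, a cube has $2^d$ vertices, and two cubes sharing only a corner have $2^{d+1}-1$. These numbers are coprime. So there is a constant $m_d$ such that every integer $m\ge m_d$ is the number of vertices of a disjoint union of such pieces. We call this union *padding*. It can be made as large, and placed as far away, as we wish.

**Theorem 4.** For every sufficiently large $n$, some target in $O_n^3$ requires at least $3n/2-O(n^{2/3})$ test points whenever $\epsilon<1/3$.

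**Proof.** Let $k$ be the largest integer with $8k^3\le n-m_3$. Consider the closed intervals $[2i,2i+1]$ for $0\le i<k$, and the $k-1$ open gaps between them. A *block* is a product of three of these intervals, so the blocks are pairwise disjoint. The target consists of the $k^3$ blocks with three closed factors, together with distant padding that brings the number of vertices to $n$. The padding stays fixed throughout.

Let $T$ be a test set. The slab argument of Theorem 1, with $\beta=1/3$, gives $8k^3$ points of $T$. None of them is in a block with two or more open factors.

Suppose that a block $Z$ with two or more open factors contains no point of $T$. Thicken each of the $k^3$ cubes by $\delta$. Then add the rectangle obtained from $Z$ by extending each closed factor by $\delta$ at both ends, and shrinking each open factor by $\delta$ at both ends to a closed interval. For small $\delta$ the result is consistent on $T$ and has error greater than $1/3$.

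Apart from the padding, the new shape has a grid whose points are exactly the $8k^3$ corners of the thickened cubes. The pattern at each of them is either one octant, or two octants that differ in at least two coordinates. All of them are therefore vertices. So the new shape is in $O_n^3$, a contradiction.

It follows that
$$|T|\ge 8k^3+3k(k-1)^2+(k-1)^3=\tfrac32n-O(n^{2/3}).$$
Theorem 4 □

## 6 Higher Dimensional Objects

In the example of the crossing bars, vertices disappeared when the object shrank, and boundary points could detect this. In four dimensions vertices can disappear when the object grows by an arbitrarily small amount, which no finite set can detect.

**Theorem 5.** For every $d\ge4$ and every sufficiently large $n$, some target in $O_n^d$ has no finite test set for any $\epsilon>0$.

**Proof.** Choose $k$ with $k^2-2k4^d\ge m_d$, and let $I=[0,2k+1]$. For $1\le i,j\le k$, define

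$$\begin{aligned}
B&=I\times[0,1]\times[0,1]\times I\times[0,1]^{d-4},\\
A_i&=[2i-1,2i]\times[0,1]\times[-1,2]\times I\times[0,1]^{d-4},\\
C_j&=I\times[-1,2]\times[0,1]\times[2j-1,2j]\times[0,1]^{d-4}.
\end{aligned}$$

At $(2i-1,0,0,2j-1,0,\dots,0)$, the union of these rectangles has the pattern

$$\big((\sigma_1\wedge\sigma_2)\vee(\sigma_2\wedge\sigma_3)\vee(\sigma_3\wedge\sigma_4)\big)\wedge\sigma_5\wedge\dots\wedge\sigma_d,$$

where $+$ is read as true. This depends on every coordinate, so the union has at least $k^2$ vertices. For large $n$, add distant padding to obtain a target in $O_n^d$.

Given a finite set $T$, replace $B$ by $B^\delta$, with $\delta$ so small that no answer on $T$ changes. Each $A_i\cap C_j$ lies in the interior of $B^\delta$. The $A_i$ are pairwise disjoint, as are the $C_j$. So a boundary point of the new shape belongs to at most one of these $2k$ rectangles.

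Every vertex outside the padding is thus a vertex of some $B^\delta\cup A_i$ or some $B^\delta\cup C_j$. A union of two rectangles has at most $4^d$ vertices, so at least $k^2-2k4^d\ge m_d$ vertices have been lost. Restore them with further distant padding that avoids $T$ and has volume greater than $\epsilon$. The result is a consistent member of $O_n^d$ with error greater than $\epsilon$. Theorem 5 □

Restricting the vertices restores testability. The simple shapes of Section 4 include the generic orthotopes of Richter [Ric22], whose vertex patterns are read-once Boolean functions. In 3-D they include all orthogonal polyhedra with three edges at each vertex.

**Theorem 6.** For $d\ge2$, the class of simple shapes in $E^d$ with $n$ vertices is $\lfloor(2^{d-1}+1)^2n/2^d\rfloor$-testable. For $d=3$ this is at most $25n/8$ points.

**Proof.** Every member of the class has $W=n$. By Lemmas 2, 3 and 4, the set $N(o)$ together with a point in the core of each critical cell is a test set. We average its size over the $2^d$ ways of reflecting the axes.

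Fix a vertex $v$. Exactly $m=2^{d-1}+1$ of its orthants favor the sign of its weight, and this property of an orthant is preserved by reflections. The vertex is negative under half of the reflections, and then it contributes $m$ points.

A critical cell at $v$ is always one of these $m$ orthants. An occupied orthant can be critical only under the reflection that sends it to $(+,+,\dots,+)$. An empty one can be critical only under the reflection that sends it to $(-,+,\dots,+)$. So the average contribution of $v$ is at most
$$\frac m2+\frac m{2^d}=\frac{m^2}{2^d}.$$
Some reflection therefore gives at most $m^2n/2^d$ points. Theorem 6 □

## 7 Conclusion

The number of test points for disjoint rectangles is now known exactly in every dimension. For closed orthogonal shapes classified only by their number of vertices, three is the largest dimension in which testing is always possible. We have not determined the best constants for these shapes. The worst-case number of points per vertex lies asymptotically between $3/2$ and $2$ in the plane, and between $3/2$ and $11/2$ in 3-D. Our 3-D algorithm gives each vertex its own certificate, so sharing points between vertices is a natural way to try to narrow the gap. It would also be interesting to know whether the number of points per vertex for simple shapes must grow with the dimension.
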